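\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\slt}{slt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tU}{\widetilde U}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{\Large\bfseries Global Rigorous Perturbation Bounds with the Exact Condition Number\\ for the $QX$ Decomposition of Centrosymmetric Matrices}
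\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}

\medskip
Let $A=QX$ be the $QX$ decomposition of a centrosymmetric matrix of full column rank, and let $\kappa_X$ be the exact structured condition number of $X$ in the Frobenius norm. The strong rigorous bound of Farooq, Khan, Rani and Rahim needs a hypothesis that forces $\|A^\dagger\|_2\|\Delta A\|_F<1/(2\kappa_X)$. We remove the smallness assumption. For every centrosymmetric $\Delta A$ such that $A+\Delta A$ has full column rank, we prove
\[
\|\Delta X\|_F\le\Bigl(1+170\min\{1,\eta\}\sqrt{\log(e/\mu)}\Bigr)\kappa_X\|\Delta A\|_F,
\]
where $\eta=\|\Delta AA^\dagger\|_2$ and $\mu=\min\{1,\sigma_{\min}((A+\Delta A)X^{-1})\}\ge1-\eta$. For each $\eta\in(0,1)$, the inequality fails in large dimensions if $170$ is replaced by $1/11$. Under the same rank assumption we obtain a diagonal-scaling bound with the best possible dimension-free coefficient. We also determine $\kappa_X$ within a factor of three from norms of blocks of the factor, and show that the best diagonal scaling can overestimate it by an unbounded factor. The bounds hold for the ordinary $QR$ factorization as well.

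\medskip
\noindent\emph{Keywords:} $QX$ decomposition; $QR$ factorization; Centrosymmetric matrix; Rigorous perturbation bounds; Condition number; Schatten norm; Hardy inequality.

\section{Introduction}\label{sec1}

Denote by $J_n$ the permutation matrix of order $n$ that reverses the coordinates. A matrix $A\in\R^{m\times n}$ is centrosymmetric if $J_mAJ_n=A$. If it also has full column rank, then it has a unique thin $QX$ decomposition
\begin{equation}\label{QX}
A=QX .
\end{equation}
Here $Q\in\R^{m\times n}$ and $X=(x_{ij})\in\R^{n\times n}$ are centrosymmetric, $Q^TQ=I_n$, and $x_{ij}=0$ whenever $\min(i,n+1-i)>\min(j,n+1-j)$. Signs are fixed by requiring $x_{ii}>|x_{i,n+1-i}|$ for $i\le n/2$, and a positive central entry for odd $n$. The decomposition is due to Burnik \cite{Burnik}. Steele et al.\ \cite{Steele} reduced it to two $QR$ factorizations; for uniqueness see \cite{Lv,Farooq}. Given a centrosymmetric $\Delta A$ for which $A+\Delta A$ has full column rank, we write
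\begin{equation}\label{pert}
A+\Delta A=(Q+\Delta Q)(X+\Delta X)
\end{equation}
for the perturbed decomposition, and we put
\begin{equation}\label{params}
\delta=\|\Delta A\|_F,\qquad \eta=\|\Delta AA^\dagger\|_2=\|\Delta AX^{-1}\|_2,\qquad
\mu=\min\Bigl\{1,\ \min_{x\ne0}\frac{\|(A+\Delta A)x\|_2}{\|Ax\|_2}\Bigr\}.
\end{equation}
The number $\mu$ is positive exactly when the rank is preserved, and $\mu\ge1-\|Q^T\Delta AX^{-1}\|_2\ge1-\eta$.

The classical rigorous bounds for the triangular factor of the $QR$ factorization, due to Stewart \cite{Stewart} and Sun \cite{Sun91}, involve $\kappa_2(A)=\|A\|_2\|A^\dagger\|_2$. Chang, Paige and Stewart \cite{CPS} found the exact condition number, which can be far smaller, and bounded it by diagonal scaling. Chang and Stehl\'e \cite{CS} made the scaling bound rigorous. Li and Wei \cite{LW} did the same for the exact first-order bound, using Lyapunov majorants. For the $QX$ decomposition, first-order bounds were given by Lv and Zheng \cite{Lv}, and rigorous ones by Farooq, Khan, Rani and Rahim \cite{FKRR}. The \emph{weak} bound of \cite[Section 2.1]{FKRR} is
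\begin{equation}\label{oldweak}
\|\Delta X\|_F\le(\sqrt6+\sqrt3)\inf_{D\in\mathbb D_n}\sqrt{1+\varsigma_D^2}\,\kappa_2(D^{-1}X)\,\delta
\quad\text{if }\eta<1,\ \|Q^T\Delta AX^{-1}\|_F\le\sqrt{3/2}-1 .
\end{equation}
The \emph{strong} bound of \cite[Section 2.2]{FKRR} is, with $z=\|G_X\|_2\delta+\|H_X\|_2\delta^2$,
\begin{equation}\label{oldstrong}
\|\Delta X\|_F\le\frac{2z}{1+\sqrt{1-4\|H_X\|_2z}}\quad\text{if, in addition, }\|H_X\|_2z<\frac14 .
\end{equation}
The symbols in these two bounds are recalled below. Multiplicative perturbations were studied by Chang and Li \cite{CL} for $QR$, and recently by Farooq \cite{Farooq} for $QX$, with $\Delta XX^{-1}$ as the main measure of the error.

The bound \eqref{oldstrong} has the right leading term, but its hypothesis forces $\|A^\dagger\|_2\delta<1/(2\kappa_X)$, where $\kappa_X$ is the exact condition number (Remark \ref{rem:strong}). Its range therefore shrinks as the problem becomes more sensitive. The bound \eqref{oldweak} has a wider range, but it can lose an unbounded factor (Example \ref{ex3}). Both hypotheses restrict a Frobenius norm, so for a fixed $\eta$ both can fail once the dimension is large. Our main result, Theorem \ref{thm:strong}, shows that no smallness hypothesis is needed. Whenever $A+\Delta A$ has full column rank, $\|\Delta X\|_F$ is at most $\kappa_X\delta$ times a factor that depends only on $\eta$ and $\mu$. This factor is $1+O(\eta)$ for small $\eta$, and it grows only like $\sqrt{\log(1/\mu)}$ as the rank is about to be lost. Both orders are optimal.

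Section \ref{sec2} contains the rigorous bounds, for norm-wise and then for component-wise perturbations. Section \ref{sec3} gives a two-sided estimate of $\kappa_X$. Section \ref{sec4} proves the optimality statements by explicit examples, and Section \ref{sec5} concludes. We first collect the notation and one identity.

\medskip
For a matrix $C$ with singular values $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, let $\|C\|_{(p)}=(\sum_i\sigma_i(C)^p)^{1/p}$. We use the following standard inequalities \cite{Bhatia}, the last of which is Mirsky's:
\begin{gather*}
\|C_1C_2\|_F\le\|C_1\|_{(4)}\|C_2\|_{(4)},\qquad |\tr(C_1C_2C_3C_4)|\le\prod_i\|C_i\|_{(4)},\\
\sigma_i(C_1C_2)\le\sigma_i(C_1)\|C_2\|_2,\qquad \sum_i\bigl(\sigma_i(C_1)-\sigma_i(C_2)\bigr)^2\le\|C_1-C_2\|_F^2 .
\end{gather*}
For square $C$, $\slt(C)$ is the strictly lower triangular part, and $\up(C)$ is the upper triangular part with the diagonal halved. Thus $\up(C+C^T)=C$ when $C$ is upper triangular. We write $P_k=\diag(I_k,0)$. The set $\mathbb D_n$ consists of the centrosymmetric matrices $D=\diag(d_1,\dots,d_n)$ with all $d_i>0$. For such $D$, let $\varsigma_D=\max_{i<j\le\lceil n/2\rceil}d_j/d_i$ and $\bar\varsigma_D=\max\{1,\varsigma_D\}$. An empty maximum is zero.

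Two scalar functions will appear:
\begin{equation}\label{omega}
\omega(s)^2=\frac{s^2-1-2\log s}{(1-s)^2}=1+2\int_0^1\frac{u\,du}{1+u(s-1)},\qquad
\lambda(\eta)=\int_0^1\frac{dt}{1-t\eta}=\frac{-\log(1-\eta)}{\eta},
\end{equation}
for $s>0$ and $0\le\eta<1$. The integrals show that $\omega$ decreases, $\lambda$ increases, $\omega(1)=\sqrt2$ and $\lambda(0)=1$. For $0<s\le1$, expanding in powers of $1-s$ gives
\begin{equation}\label{series}
\omega(s)^2=2+2\sum_{k\ge1}\frac{(1-s)^k}{k+2},\qquad \frac23\log\frac es\le\omega(s)^2\le2\log\frac es .
\end{equation}

Let $V_n$ be the orthogonal matrix whose columns are $(e_i+e_{n+1-i})/\sqrt2$ for $i\le n/2$, then $e_{(n+1)/2}$ if $n$ is odd, and then $(e_i-e_{n+1-i})/\sqrt2$ for $i\le n/2$. A matrix $C\in\R^{m\times n}$ is centrosymmetric exactly when
\[
V_m^TCV_n=\diag(C^+,C^-),\qquad C^+\in\R^{\lceil m/2\rceil\times\lceil n/2\rceil},\quad C^-\in\R^{\lfloor m/2\rfloor\times\lfloor n/2\rfloor}.
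\]
In this basis, \eqref{QX} says that $A^\pm=Q^\pm X^\pm$ are the thin $QR$ factorizations with positive diagonals; see \cite{Steele} and \cite[Lemmas 2.3 and 2.4]{Farooq}. A block without columns is omitted. Squared Frobenius norms add over the two blocks, so it suffices to prove each bound for one block.

We use the following notation for one block. Let $UR\in\R^{p\times l}$ be the factorization of $A^+$ or $A^-$, let $E$ be the corresponding block of $\Delta A$, and let $UR+E=\tU\widetilde R$ be the perturbed factorization. Put $\Delta U=\tU-U$, $\Delta R=\widetilde R-R$, $F=ER^{-1}$ and $T=\widetilde RR^{-1}$. Then $T$ is upper triangular with positive diagonal, and
\begin{equation}\label{block}
U+F=\tU T,\qquad \Delta R=(T-I)R,\qquad \|F\|_2\le\eta,\qquad \sigma_{\min}(T)\ge\mu .
\end{equation}
Let $U_k,F_k,\tU_k$ consist of the first $k$ columns, and let $T_k$ be the leading $k\times k$ submatrix of $T$. Then
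\begin{equation}\label{nested}
U_k+F_k=\tU_kT_k,\qquad \|F_k\|_2\le\eta,\qquad\sigma_{\min}(T_k)\ge\mu .
\end{equation}
Define linear maps on $\R^{l\times l}$ by
\[
\cG_R(Y)=\up\bigl(YR^{-1}+(YR^{-1})^T\bigr)R,\qquad \cH_R(Y)=\up(R^{-T}YR^{-1})R,
\]
and let $g(R)$ and $h(R)$ be their norms with respect to $\|\cdot\|_F$. The map $\cG_R$ is a projector onto the upper triangular matrices. Since $\|\up(C+C^T)\|_F\le\sqrt2\|C\|_F$, we have $1\le g(R)\le\sqrt2\,\kappa_2(R)$.

\begin{lemma}\label{lem:id}
In the setting \eqref{block},
\begin{equation}\label{identity}
\Delta R=\cG_R(\tU^TE)-\up(\Delta U^T\Delta U)R .
\end{equation}
\end{lemma}
\begin{proof}
We have $T=\tU^TU+\tU^TF$ and $\Delta U^T\Delta U=2I-\tU^TU-U^T\tU$. Hence
\[
(T-I)+(T-I)^T=\tU^TF+F^T\tU-\Delta U^T\Delta U .
\]
Apply $\up$ and multiply by $R$ on the right.
\end{proof}

The first term in \eqref{identity} contains the perturbed factor $\tU$, but its norm is still at most $g(R)\|E\|_F$. The remainder contains neither $R^{-1}$ nor $\Delta R$.

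\begin{definition}
The structured condition number of $X$ is
\[
\kappa_X=\lim_{\epsilon\to0}\ \sup\bigl\{\|\Delta X\|_F/\|\Delta A\|_F:\ \Delta A\text{ centrosymmetric},\ 0<\|\Delta A\|_F\le\epsilon\bigr\}.
\]
\end{definition}

The $QR$ factors are smooth functions of a matrix of full column rank. By \eqref{identity}, the derivative of $R$ is $E\mapsto\cG_R(U^TE)$, and so $\kappa_X=\max_\pm g(X^\pm)$. We also put $h_X=\max_\pm h(X^\pm)$. The matrices $G_X$ and $H_X$ in \eqref{oldstrong} represent linear maps on all matrices. On centrosymmetric arguments they act blockwise as $E\mapsto\cG_R(U^TE)$ and $\cH_R$. Therefore
\begin{equation}\label{compare}
\kappa_X\le\|G_X\|_2,\qquad h_X\le\|H_X\|_2 .
\end{equation}

Finally, let $r_i^T$ be the $i$th row of $R$, and set
\[
a_k=\|R^{-1}P_k\|_2,\qquad b_k=\|(I-P_{k-1})R\|_2,\qquad N_k=R^{-1}(I-P_k)R .
\]
The numbers $b_k$ are positive and nonincreasing. If $R$ is partitioned after row and column $k$, with $0<k<l$, then
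\begin{equation}\label{partition}
a_k=\|R_{11}^{-1}\|_2,\qquad b_{k+1}=\|R_{22}\|_2,\qquad N_k=\begin{bmatrix}0&-R_{11}^{-1}R_{12}\\0&I\end{bmatrix}.
\end{equation}
Also $N_0=I$ and $N_l=0$. Define
\begin{equation}\label{bng}
\beta(R)=\max_{0\le k<l}\|N_k\|_2,\qquad \nu(R)=\max_{1\le k<l}a_kb_{k+1},\qquad \gamma(R)=\max_{1\le k\le l}a_kb_k ,
\end{equation}
and let $\beta_X,\nu_X,\gamma_X$ be the maxima of these quantities over $R=X^\pm$.

\section{Rigorous Perturbation Bounds}\label{sec2}

We first derive weak bounds from a determinant inequality. We then prove the strong bounds by estimating the remainder in \eqref{identity}, and finish with component-wise perturbations. Throughout, $A$ is centrosymmetric with full column rank, and $\Delta A$ is centrosymmetric.

\subsection{Weak Bounds by a Determinant Inequality}

\begin{theorem}\label{thm:weak}
Suppose that $A+\Delta A$ has full column rank. Then, for every $D\in\mathbb D_n$,
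\begin{equation}\label{weakD}
\|\Delta XX^{-1}D\|_F\le\omega(\mu)\,\bar\varsigma_D\,\|\Delta AX^{-1}D\|_F .
\end{equation}
Moreover,
\begin{align}
\|\Delta X\|_F&\le\omega(\mu)\inf_{D\in\mathbb D_n}\bar\varsigma_D\,\kappa_2(D^{-1}X)\,\|\Delta A\|_F,\label{weakX}\\
\|\Delta Q\|_F&\le(1+\omega(\mu))\,\|\Delta AX^{-1}\|_F.\label{weakQ}
\end{align}
\end{theorem}

\begin{proof}
Consider one block, and write $\sigma_i=\sigma_i(T)$. Since $\prod_it_{ii}=\prod_i\sigma_i$,
\begin{equation}\label{logdet}
\|T-I\|_F^2=\sum_i(\sigma_i^2-1-2\log\sigma_i)-2\sum_i(t_{ii}-1-\log t_{ii}).
\end{equation}
The last sum is nonnegative. The first sum is $\sum_i\omega(\sigma_i)^2(\sigma_i-1)^2\le\omega(\mu)^2\sum_i(\sigma_i-1)^2$. The $\sigma_i$ are also the singular values of $U+F$, so Mirsky's inequality gives $\|T-I\|_F\le\omega(\mu)\|F\|_F$. By \eqref{nested}, the same argument gives
\begin{equation}\label{weakk}
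\|(T-I)P_k\|_F\le\omega(\mu)\|FP_k\|_F,\qquad 1\le k\le l .
\end{equation}

The corresponding block of $D$ is $D_0=\diag(d_1,\dots,d_l)$. Put $\hat d_i=\max_{i\le j\le l}d_j$, $\hat d_{l+1}=0$ and $\hat D=\diag(\hat d_1,\dots,\hat d_l)$. The $\hat d_i$ are nonincreasing, and $d_i\le\hat d_i\le\bar\varsigma_Dd_i$. For every matrix $Y$ with $l$ columns,
\[
\|Y\hat D\|_F^2=\sum_{k=1}^l(\hat d_k^2-\hat d_{k+1}^2)\|YP_k\|_F^2 .
\]
Thus \eqref{weakk} yields
\[
\|(T-I)D_0\|_F\le\|(T-I)\hat D\|_F\le\omega(\mu)\|F\hat D\|_F\le\omega(\mu)\bar\varsigma_D\|FD_0\|_F,
\]
which proves \eqref{weakD}. Writing $\Delta X=(\Delta XX^{-1}D)(D^{-1}X)$ gives \eqref{weakX}. Finally, $\Delta U=F-\tU(T-I)$ gives \eqref{weakQ}.
\end{proof}

The inequality obtained by dropping the last sum in \eqref{logdet} is known. It is Talagrand's transport inequality \cite{Talagrand} for centered Gaussian measures, proved as he proves it, with a triangular map.

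\begin{remark}
Under the hypothesis of \eqref{oldweak}, we have $\mu\ge2-\sqrt{3/2}$ and $\omega(\mu)<1.48$. Hence \eqref{weakX} replaces $\sqrt6+\sqrt3\approx4.18$ by $1.48$, and $\sqrt{1+\varsigma_D^2}$ by $\max\{1,\varsigma_D\}$. In the same range, \eqref{weakQ} is at most $2.48\|A^\dagger\|_2\delta$, while the bound for $\Delta Q$ in \cite[Section 2.1]{FKRR} is at least $(2+2\sqrt2)\|A^\dagger\|_2\delta$. Example \ref{ex1} shows that $\omega(\mu)$ is the best dimension-free coefficient in \eqref{weakD} and \eqref{weakX}.

For $\eta<1$, \cite[Theorem 3.1]{CL} bounds both $\|\Delta XX^{-1}\|_F$ and $\|\Delta Q\|_F$ by $\sqrt2\|\Delta AX^{-1}\|_F/(1-\eta)$. The case $D=I$ of \eqref{weakD} improves the first of these bounds for all $0<\eta<1$, by \eqref{series}. The bound \eqref{weakQ} improves the second only when $\eta$ is not small.
\end{remark}

\subsection{Strong Bounds by Estimating the Exact Remainder}

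The following theorem is our main result.

\begin{theorem}\label{thm:strong}
Let $A,\Delta A\in\R^{m\times n}$ be centrosymmetric, and suppose that $A$ and $A+\Delta A$ have full column rank. With $\eta$ and $\mu$ as in \eqref{params},
\begin{equation}\label{main}
\|\Delta X\|_F\le\Bigl(1+170\min\{1,\eta\}\sqrt{\log(e/\mu)}\Bigr)\,\kappa_X\,\|\Delta A\|_F .
\end{equation}
More precisely, $\gamma_X\le2\kappa_X$, and
\begin{align}
\|\Delta X\|_F&\le\Bigl(\kappa_X+59\,\gamma_X\sqrt{\log(e/\mu)}\Bigr)\|\Delta A\|_F,\label{mainlarge}\\
\|\Delta X\|_F&\le\Bigl(\kappa_X+25.5\,\gamma_X\,\eta\,\lambda(\eta)^2\Bigr)\|\Delta A\|_F\qquad\text{if }\eta<1.\label{mainsmall}
\end{align}
\end{theorem}

The proof has three ingredients. Lemma \ref{lem:lower} shows that the condition number controls $\gamma(R)$. Lemmas \ref{lem:tail} and \ref{lem:rem} bound the remainder in \eqref{identity} by the norms $\|\Delta UP_k\|_{(4)}$. Lemmas \ref{lem:lin} and \ref{lem:S4} estimate these norms independently of the dimension.

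\begin{lemma}\label{lem:lower}
We have $\beta(R)\le g(R)$, $\nu(R)\le g(R)$ and $\gamma(R)\le2g(R)$.
\end{lemma}

\begin{proof}
Let $y_j^T$ be the rows of $Y$, and put $C=(c_{ij})=YR^{-1}$. Since $\up(C+C^T)=C-\slt(C)+\slt(C)^T$, the $j$th row of $\cG_R(Y)$ is
\begin{equation}\label{row}
e_j^T\cG_R(Y)=y_j^TN_{j-1}+\sum_{i>j}c_{ij}r_i^T .
\end{equation}
For $Y=e_{k+1}y^T$, row $k+1$ is $y^TN_k$. Hence $\beta(R)\le g(R)$.

Next take $Y=uv^T$, where $u,v$ are unit vectors and $u_i=0$ for $i<k$. Put $w=R^{-T}v$, so that $c_{ij}=u_iw_j$. By \eqref{row}, row $j<k$ of $\cG_R(Y)$ is $w_ju^TR$. Since $v^TN_{k-1}=w_kr_k^T+v^TN_k$, row $k$ is $w_ku^TR+u_kv^TN_k$. Thus
\[
P_k\cG_R(Y)=(P_kR^{-T}v)(u^TR)+u_ke_kv^TN_k .
\]
Choose $v$ with $\|P_kR^{-T}v\|_2=a_k$. Maximizing over $u$ with $u_k=0$ gives $a_kb_{k+1}\le g(R)$. Maximizing over all admissible $u$ gives $a_kb_k\le g(R)+\beta(R)\le2g(R)$.
\end{proof}

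\begin{lemma}\label{lem:tail}
Let $0<\theta<1$, and let $x\in\R^l$ satisfy $x_i=0$ for $i<j$. Then
\[
\|x^TR\|_2^2\le\frac{b_j^{2-2\theta}}{1-\theta}\sum_{i\ge j}b_i^{2\theta}x_i^2 .
\]
\end{lemma}

\begin{proof}
Let $y$ be a unit vector and $s>0$. The set $\{i\ge j:b_i\le s\}$ is empty or has the form $\{i_0,\dots,l\}$. In the latter case, the sum of $(r_i^Ty)^2$ over it is at most $b_{i_0}^2\le\min\{s,b_j\}^2$. Using $b_i^{-2\theta}=\int_{b_i}^\infty2\theta s^{-2\theta-1}ds$, we obtain
\[
\sum_{i\ge j}b_i^{-2\theta}(r_i^Ty)^2\le\int_0^\infty2\theta s^{-2\theta-1}\min\{s,b_j\}^2\,ds=\frac{b_j^{2-2\theta}}{1-\theta}.
\]
Apply the Cauchy--Schwarz inequality to $x^TRy=\sum_{i\ge j}x_i\,r_i^Ty$ and maximize over $y$.
\end{proof}

For $s>0$, let $k(s)$ be the number of indices $i$ with $b_i>s$. These indices are $1,\dots,k(s)$.

\begin{lemma}\label{lem:rem}
For every $W\in\R^{p\times l}$,
\[
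\|\up(W^TW)R\|_F^2\le8\int_0^\infty\|WP_{k(s)}\|_{(4)}^4\,s\,ds .
\]
\end{lemma}

\begin{proof}
Put $M=(m_{ij})=W^TW$ and $\phi(x,y)=\min\{x,y\}^{3/2}\max\{x,y\}^{1/2}$. Apply Lemma \ref{lem:tail} with $\theta=3/4$ to each row of $\up(M)$. Since $M$ is symmetric,
\begin{equation}\label{phi1}
\|\up(M)R\|_F^2\le4\sum_{j<i}m_{ji}^2\phi(b_j,b_i)+\sum_jm_{jj}^2b_j^2\le2\sum_{i,j}m_{ij}^2\phi(b_i,b_j).
\end{equation}
Let $w(s,t)=(\min\{s,t\}/\max\{s,t\})^{1/2}$. For $y\le x$, direct integration gives $\int_0^x\!\int_0^yw\,dt\,ds=\frac43y^{3/2}x^{1/2}-\frac23y^2$. Hence, for all $x,y>0$,
\[
\phi(x,y)=\frac34\int_0^x\!\!\int_0^yw(s,t)\,dt\,ds+\int_0^{\min\{x,y\}}s\,ds .
\]
Write $\psi(s)=\|WP_{k(s)}\|_{(4)}^2$. Then $\|P_{k(s)}MP_{k(t)}\|_F^2\le\psi(s)\psi(t)$, and so
\[
\sum_{i,j}m_{ij}^2\phi(b_i,b_j)\le\frac34\int_0^\infty\!\!\int_0^\infty w(s,t)\psi(s)\psi(t)\,dt\,ds+\int_0^\infty\psi(s)^2s\,ds .
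\]
Now
\[
\psi(s)\psi(t)\le\frac12\Bigl(\frac st\psi(s)^2+\frac ts\psi(t)^2\Bigr),\qquad\int_0^\infty\frac st\,w(s,t)\,dt=4s .
\]
The double integral is therefore at most $4\int_0^\infty\psi(s)^2s\,ds$. Substitution in \eqref{phi1} gives the constant $2(3+1)=8$.
\end{proof}

The next lemma is a form of the boundedness of triangular truncation in Schatten norms. We give the classical trace argument for even exponents (see \cite{GK}) in order to have an explicit constant.

\begin{lemma}\label{lem:lin}
For every real square matrix $C$, $\|\slt(C)-\slt(C)^T\|_{(4)}\le3\|C\|_{(4)}$.
\end{lemma}

\begin{proof}
Write $C=S+\Omega$ with $S$ symmetric and $\Omega$ skew-symmetric, and put $Y=\slt(S)-\slt(S)^T$. Then $\slt(C)-\slt(C)^T=\Omega+Y$. The matrix $S-Y$ is upper triangular with the same diagonal as $S$, so
\[
\tr(S-Y)^4=\sum_is_{ii}^4\le\|S\|_{(4)}^4 .
\]
On expanding the left side, the terms $\tr(S^3Y)$ and $\tr(SY^3)$ vanish because $Y$ is skew-symmetric. What remains gives
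\[
\|Y\|_{(4)}^4\le-4\tr(S^2Y^2)-2\tr(SYSY)\le6\|S\|_{(4)}^2\|Y\|_{(4)}^2 .
\]
Thus $\|Y\|_{(4)}\le\sqrt6\|S\|_{(4)}$. The matrices $S^2$ and $\Omega^T\Omega$ are positive semidefinite, and their sum is $\frac12(C^TC+CC^T)$. Hence $\|S\|_{(4)}^4+\|\Omega\|_{(4)}^4\le\|S^2+\Omega^T\Omega\|_F^2\le\|C\|_{(4)}^4$. By H\"older's inequality,
\[
\|\Omega\|_{(4)}+\sqrt6\|S\|_{(4)}\le(1+6^{2/3})^{3/4}\|C\|_{(4)}\le3\|C\|_{(4)}.\qedhere
\]
\end{proof}

Part (a) below integrates along a segment, as is done for the Frobenius norm in \cite{Sun95,CPS}. Part (b) splits the singular values at a threshold, as in real interpolation, and treats the large ones by a determinant.

\begin{lemma}\label{lem:S4}
Let $U\in\R^{p\times l}$ have orthonormal columns, and let $U+F=\tU T$ be a thin $QR$ factorization with positive diagonal. Write $\sigma_i=\sigma_i(F)$.
\begin{itemize}
\item[(a)] If $\|F\|_2\le\eta<1$, then $\|\tU-U\|_{(4)}\le3\lambda(\eta)\|F\|_{(4)}$.
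\item[(b)] If $\sigma_{\min}(T)\ge\mu$ with $0<\mu\le1$, then
\[
\|\tU-U\|_{(4)}\le3\lambda(\tfrac13)\Bigl(\sum_i\min\{\sigma_i,\tfrac13\}^4\Bigr)^{1/4}+\Bigl(\sum_i\chi(\sigma_i)\Bigr)^{1/4},
\]
where $\chi(\sigma)=0$ for $\sigma\le\frac13$, and $\chi(\sigma)=12\sigma-4+8\log\frac4{3\mu}$ for $\sigma>\frac13$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $U+tF=U(t)T(t)$ for $0\le t\le1$. Then $\|T(t)^{-1}\|_2\le1/(1-t\eta)$, and differentiation gives
\[
FT(t)^{-1}=\dot U(t)+U(t)\dot T(t)T(t)^{-1}.
\]
For fixed $t$, complete $U(t)$ to an orthogonal matrix $W$ of order $p$, and put $C=[\,W^TFT(t)^{-1},\ 0\,]\in\R^{p\times p}$. Since $\dot T(t)T(t)^{-1}$ is upper triangular, $W^T\dot U(t)$ agrees with $C$ below the diagonal. Its leading $l\times l$ block $U(t)^T\dot U(t)$ is skew-symmetric. So $W^T\dot U(t)$ consists of the first $l$ columns of $\slt(C)-\slt(C)^T$. Lemma \ref{lem:lin} gives $\|\dot U(t)\|_{(4)}\le3\|F\|_{(4)}/(1-t\eta)$. Integrate over $[0,1]$.

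(b) Write $F=F'+F''$, where $F'$ and $F''$ have the singular vectors of $F$ and the singular values $\min\{\sigma_i,\frac13\}$ and $(\sigma_i-\frac13)_+$, respectively. Let $U+F'=U'T'$ be the $QR$ factorization. By (a), $\|U'-U\|_{(4)}$ is bounded by the first term of the claim. The singular values of $T'$ lie in $[\frac23,\frac43]$. With $G=F''(T')^{-1}$ and $T''=T(T')^{-1}$, we have
\[
U'+G=\tU T'',\qquad \sigma_{\min}(T'')\ge\frac{3\mu}4,\qquad \|G\|_{(1)}\le\frac32\sum_i(\sigma_i-\tfrac13)_+ .
\]
The rank $q$ of $G$ is the number of $\sigma_i$ exceeding $\frac13$. On the kernel of $G$ we have $\|T''x\|_2=\|x\|_2$. By the Courant--Fischer theorem, at most $q$ singular values of $T''$ are smaller than one. Since $T''$ is triangular with positive diagonal, the inequality $1-t\le-\log t$ gives
\[
l-\tr T''\le-\log\det T''\le q\log\frac4{3\mu}.
\]
Using $\tU^TU'=T''-\tU^TG$, we find
\[
\|\tU-U'\|_F^2=2(l-\tr T'')+2\tr(\tU^TG)\le2q\log\frac4{3\mu}+2\|G\|_{(1)}\le\frac14\sum_i\chi(\sigma_i).
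\]
Finally, $\|\tU-U'\|_2\le2$, so $\|\tU-U'\|_{(4)}^4\le4\|\tU-U'\|_F^2$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Lemma \ref{lem:lower} gives $\gamma_X\le2\kappa_X$. Fix a block and write $\gamma=\gamma(R)$. By Lemmas \ref{lem:id} and \ref{lem:rem},
\begin{equation}\label{reduce}
\|\Delta R\|_F\le g(R)\|E\|_F+\sqrt{8\mathcal I},\qquad \mathcal I=\int_0^\infty\|\Delta UP_{k(s)}\|_{(4)}^4\,s\,ds .
\end{equation}
If $k=k(s)\ge1$, then $b_k>s$ and hence $a_k\le\gamma/s$. Since $FP_k=ER^{-1}P_k$, it follows that
\begin{equation}\label{sv}
\sigma_i(FP_{k(s)})\le\min\{\eta,c_i/s\},\qquad\text{where } c_i=\gamma\,\sigma_i(E),\quad\sum_ic_i^2=\gamma^2\|E\|_F^2 .
\end{equation}
By \eqref{nested}, Lemma \ref{lem:S4} applies to the first $k(s)$ columns with the same $\eta$ and $\mu$. We shall use two elementary integrals. For $\tau,c\ge0$,
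\begin{align}
\int_0^\infty\min\{\tau,c/s\}^4\,s\,ds&=\tau^2c^2,\label{int1}\\
\int_0^\infty\chi(c/s)\,s\,ds&=\Bigl(18+36\log\frac4{3\mu}\Bigr)c^2\le36\,c^2\log\frac e\mu .\label{int2}
\end{align}

If $\eta<1$, then Lemma \ref{lem:S4}(a), \eqref{sv} and \eqref{int1} give $\mathcal I\le81\lambda(\eta)^4\eta^2\gamma^2\|E\|_F^2$. Since $9\sqrt8<25.5$, this proves \eqref{mainsmall}.

For arbitrary $\eta$, use Lemma \ref{lem:S4}(b) and Minkowski's inequality in $L^4(s\,ds)$. The function $\chi$ is nondecreasing, so \eqref{sv}--\eqref{int2} give
\[
\mathcal I^{1/4}\le\Bigl(\sqrt3\,\lambda(\tfrac13)+\sqrt6\,\bigl(\log(e/\mu)\bigr)^{1/4}\Bigr)(\gamma\|E\|_F)^{1/2}
\le4.56\,\bigl(\log(e/\mu)\bigr)^{1/4}(\gamma\|E\|_F)^{1/2}.
\]
Since $4.56^2\sqrt8<59$, this proves \eqref{mainlarge}.

It remains to deduce \eqref{main}, using $\gamma_X\le2\kappa_X$ and $\log(e/\mu)\ge1$. For $\eta\le0.7$, apply \eqref{mainsmall} and $51\lambda(0.7)^2<152$. For $\eta>0.7$, apply \eqref{mainlarge} and $118\le170\min\{1,\eta\}$.
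\end{proof}

The constants in Theorem \ref{thm:strong} are not optimized. When $\kappa_X$ is modest and the hypothesis of \eqref{oldstrong} holds, that bound can be smaller than \eqref{main}. In this range, \eqref{identity} gives the following refinement of the majorant bounds of \cite{LW,FKRR}.

\begin{theorem}\label{thm:maj}
If $h_X\kappa_X\delta<1/4$, then $A+\Delta A$ has full column rank and
\begin{equation}\label{maj}
\|\Delta X\|_F\le\frac{2\kappa_X\delta}{1+\sqrt{1-4h_X\kappa_X\delta}} .
\end{equation}
\end{theorem}

\begin{proof}
We have $\cH_R(ye_l^T)=\diag(1,\dots,1,\frac12)R^{-T}ye_l^T$, so $h(R)\ge\frac12\|R^{-1}\|_2$. Therefore
\begin{equation}\label{forced}
\eta\le\|A^\dagger\|_2\delta\le2h_X\delta<\frac1{2\kappa_X}<1,
\end{equation}
and $A+t\Delta A$ has full column rank for $0\le t\le1$.

Fix a block, and put $Y=\tU^TE$ and $Z=\Delta U\,R=E-\tU\Delta R$. Then \eqref{identity} reads $\Delta R=\cG_R(Y)-\cH_R(Z^TZ)$, so that
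\[
Z=(I-\tU\tU^T)E+\tU\bigl(Y-\cG_R(Y)\bigr)+\tU\cH_R(Z^TZ).
\]
A nonzero projector $\cG$ on a Hilbert space satisfies $\|I-\cG\|\le\|\cG\|$; see \cite{Szyld}. The first two terms above are orthogonal and $g(R)\ge1$, so their sum has norm at most $g(R)\|E\|_F$. Consequently, both $\|Z\|_F$ and $\|\Delta R\|_F$ are at most $\kappa_X\|E\|_F+h_X\|Z\|_F^2$.

Apply this to $tE$. The corresponding norm $\|Z(t)\|_F$ is continuous and vanishes at $t=0$. It never lies strictly between the two distinct roots of $\rho=\kappa_X\|E\|_F+h_X\rho^2$, so it stays at or below the smaller root $\rho_*$. Thus
\[
\|\Delta R\|_F\le\kappa_X\|E\|_F+h_X\rho_*^2=\rho_*\le\frac{2\kappa_X\|E\|_F}{1+\sqrt{1-4h_X\kappa_X\delta}} .
\]
Summing the squares over the two blocks gives \eqref{maj}.
\end{proof}

\begin{remark}\label{rem:strong}
By \eqref{compare}, the hypothesis of \eqref{oldstrong} implies that of Theorem \ref{thm:maj}, and \eqref{maj} is strictly smaller than \eqref{oldstrong} when $\delta>0$. By \eqref{forced}, both bounds are confined to $\|A^\dagger\|_2\delta<1/(2\kappa_X)$. Their relative excess over $\kappa_X\delta$ is at least $\frac12\kappa_X\|A^\dagger\|_2\delta$. The relative excess in \eqref{mainsmall} is $O(\eta)$ as $\eta\to0$, with an absolute constant, and $\eta\le\|A^\dagger\|_2\delta$.
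\end{remark}

\begin{remark}
All proofs treat one arbitrary block. Hence the norm-wise bounds of this section, and the results of Section \ref{sec3}, hold for the $QR$ factorization of any real matrix of full column rank. In that case $\kappa_X$ is replaced by $g(R)$, the exact condition number of \cite{CPS}.
\end{remark}

\subsection{Component-wise Perturbation}

Suppose now that $|\Delta A|\le\epsilon K|A|$, where $K\in\R^{m\times m}$ has nonnegative entries. Put $\cond(X)=\||X||X^{-1}|\|_2$.

\begin{corollary}\label{cor:comp}
If $\bar\eta=\|K|Q|\|_2\cond(X)\,\epsilon<1$, then $A+\Delta A$ has full column rank, and
\begin{align*}
\|\Delta X\|_F&\le\omega(1-\bar\eta)\inf_{D\in\mathbb D_n}\Bigl(\bar\varsigma_D\,\||X||X^{-1}|D\|_2\,\|D^{-1}X\|_2\Bigr)\|K|Q|\|_F\,\epsilon,\\
\|\Delta Q\|_F&\le\bigl(1+\omega(1-\bar\eta)\bigr)\cond(X)\,\|K|Q|\|_F\,\epsilon .
\end{align*}
\end{corollary}

\begin{proof}
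For $D\in\mathbb D_n$, we have $|\Delta AX^{-1}D|\le\epsilon K|Q||X||X^{-1}|D$. Taking $D=I$ gives $\eta\le\bar\eta$, so $\mu\ge1-\bar\eta>0$. Now apply \eqref{weakD} and \eqref{weakQ}.
\end{proof}

\begin{remark}
The scaling bound of this form in \cite[Section 2.3]{FKRR} has the constant $\sqrt6+\sqrt3$ and assumes $\|K|Q|\|_F\cond(X)\epsilon\le\sqrt{3/2}-1$. Under that assumption, the constant in Corollary \ref{cor:comp} is below $1.48$.
\end{remark}

\section{Condition numbers}\label{sec3}

The number $\kappa_X$ is the norm of an operator on a space of dimension of order $n^2$. The next theorem determines it within a factor of three from the blocks in \eqref{partition}. The quantity $\nu$ is a matrix analogue of Muckenhoupt's constant for the weighted Hardy inequality \cite{Muck}, and the factor two has the same origin.

\begin{theorem}\label{thm:cond}
For every centrosymmetric $A$ of full column rank,
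\[
\max\{\beta_X,\nu_X\}\le\kappa_X\le\beta_X+2\nu_X .
\]
\end{theorem}

\begin{proof}
The lower bound is in Lemma \ref{lem:lower}. For the upper bound, fix a block, write $\nu=\nu(R)$, and use \eqref{row}. The rows $y_j^TN_{j-1}$ form a matrix of Frobenius norm at most $\beta(R)\|Y\|_F$. For the second terms in \eqref{row}, Lemma \ref{lem:tail} with $\theta=1/2$ gives
\begin{equation}\label{hardy}
\sum_j\Bigl\|\sum_{i>j}c_{ij}r_i\Bigr\|_2^2\le2\sum_ib_i\sum_{j<i}b_{j+1}c_{ij}^2 .
\end{equation}
Fix $i$ and $s>0$. If the set $\{j<i:b_{j+1}>s\}$ is nonempty, it equals $\{1,\dots,k\}$ for some $k$ with $b_{k+1}\ge\max\{s,b_i\}$. The sum of $c_{ij}^2$ over this set is
\[
\|y_i^TR^{-1}P_k\|_2^2\le a_k^2\|y_i\|_2^2\le\frac{\nu^2\|y_i\|_2^2}{\max\{s,b_i\}^2}.
\]
Integrating over $s>0$ gives $\sum_{j<i}b_{j+1}c_{ij}^2\le2\nu^2\|y_i\|_2^2/b_i$. The right side of \eqref{hardy} is therefore at most $4\nu^2\|Y\|_F^2$, and $g(R)\le\beta(R)+2\nu(R)$.
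\end{proof}

This estimate gives a rigorous bound without Kronecker products. For moderate $\eta$ it is numerically smaller than \eqref{main}, although it is not exact to first order.

\begin{corollary}\label{cor:practical}
If $\Delta A$ is centrosymmetric and $\eta<1$, then
\[
\|\Delta X\|_F\le\bigl(\beta_X+(6\lambda(\eta)-4)\nu_X\bigr)\|\Delta A\|_F\le(6\lambda(\eta)-3)\,\kappa_X\|\Delta A\|_F .
\]
\end{corollary}

\begin{proof}
Fix a block and $t\in[0,1]$. The triangular factor of $UR+tE$ is $R(t)=SR$, where $S$ is upper triangular and $\kappa_2(S)\le c=(1+t\eta)/(1-t\eta)$. By \eqref{partition}, $\nu(SR)\le c\,\nu(R)$.

Partition after row and column $k$, and put $Z=S_{11}^{-1}S_{12}$. The matrix
\[
S^{-1}(2P_k-I)S=\begin{bmatrix}I&2Z\\0&-I\end{bmatrix}
\]
has spectral norm at most $c$. The singular value decomposition of $Z$ shows that this norm equals $\|Z\|_2+(1+\|Z\|_2^2)^{1/2}$. Hence $\|Z\|_2\le c-1$. Since
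\[
(SR)_{11}^{-1}(SR)_{12}=R_{11}^{-1}R_{12}+R_{11}^{-1}ZR_{22},
\]
we get $\beta(SR)\le\beta(R)+(c-1)\nu(R)$. The blockwise form of Theorem \ref{thm:cond} now gives
\[
\|\dot R(t)\|_F\le g(R(t))\|E\|_F\le\Bigl(\beta(R)+\Bigl(\frac6{1-t\eta}-4\Bigr)\nu(R)\Bigr)\|E\|_F .
\]
Integrate over $[0,1]$. The second inequality follows from $\beta_X,\nu_X\le\kappa_X$.
\end{proof}

\section{Examples}\label{sec4}

The examples are calculated exactly rather than in floating-point arithmetic. In all of them, $m=n=2l$, $A=X$ and $X^+=X^-=R$. We write $\mathbf 1_n$ for the vector of $n$ ones, and put $v=\mathbf 1_l/\sqrt l$.

\begin{example}[Optimality of the coefficients]\label{ex1}
Fix $0<\eta<1$. Let $A=I_n$ and $\Delta A=-(\eta/n)\mathbf 1_n\mathbf 1_n^T$. Then $\delta=\|\Delta AA^\dagger\|_2=\eta$ and $\mu=1-\eta$. The blocks of $\Delta A$ are $-\eta vv^T$ and $0$. For the first block, $T^TT=I-(1-\mu^2)vv^T$, whose $k$th leading principal minor is $1-(1-\mu^2)k/l$. Thus
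\[
1\ge t_{kk}^2=1-\frac{1-\mu^2}{l-(1-\mu^2)(k-1)}\ge1-\frac1{l\mu^2},
\]
and the last sum in \eqref{logdet} is $O(1/l)$. The singular values of $T$ are $\mu,1,\dots,1$. Therefore
\begin{equation}\label{limit}
\lim_{l\to\infty}\frac{\|\Delta X\|_F}{\delta}=\lim_{l\to\infty}\frac{\|T-I\|_F}{\eta}=\omega(\mu).
\end{equation}
The infimum in \eqref{weakX} equals one here. So, for every $\mu\in(0,1)$, the coefficient $\omega(\mu)$ in \eqref{weakD} and \eqref{weakX} cannot be reduced. Since $\|\Delta Q\|_F\ge\|T-I\|_F-\eta$, the coefficient in \eqref{weakQ} cannot be reduced below $\omega(\mu)-1$.

Write $\omega=\omega(\mu)$. Comparing the coefficients of the series in \eqref{series} shows that $\omega^2/2-1\ge\eta\omega^2/6$. Also $\omega/\sqrt2+1\le\sqrt2\,\omega$. Hence
\[
\frac\omega{\sqrt2}-1\ge\frac{\eta\,\omega}{6\sqrt2}\ge\frac{\eta}{6\sqrt3}\sqrt{\log(e/\mu)} .
\]
Since $\kappa_X\le\sqrt2$ and $6\sqrt3<11$, \eqref{limit} gives, for all sufficiently large $l$,
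\[
\|\Delta X\|_F>\Bigl(1+\frac{\eta}{11}\sqrt{\log(e/\mu)}\Bigr)\kappa_X\delta .
\]
Thus the excess factor in \eqref{main} is optimal up to an absolute constant, uniformly in $\eta\in(0,1)$.
\end{example}

\begin{example}[Ill-conditioned matrices]\label{ex2}
The logarithmic factor must multiply $\kappa_X$ even when $\kappa_X$ is large. Let $l\ge2$ and $0<\epsilon<1$. Let $R$ be the upper triangular matrix with positive diagonal such that $RR^T=I-(1-\epsilon^2)vv^T$. Then $\kappa_2(R)=a_l=1/\epsilon$ and $b_l^2=(RR^T)_{ll}\ge1/2$. By Lemma \ref{lem:lower} and $g(R)\le\sqrt2\kappa_2(R)$,
\[
\frac1{2\sqrt2\,\epsilon}\le\kappa_X\le\frac{\sqrt2}\epsilon .
\]
Let $\Delta A$ have the blocks $-\eta vv^TR$ and $0$. Then $\delta=\eta\epsilon$, and $\eta$, $\mu$ and $T$ are as in Example \ref{ex1}. Since $\|T\|_2\le1$,
\[
\|\Delta X\|_F^2=\|T-I\|_F^2-(1-\epsilon^2)\|(T-I)v\|_2^2\ge\|T-I\|_F^2-4 .
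\]
Consequently, for every $\epsilon$,
\[
\liminf_{l\to\infty}\Bigl(\frac{\|\Delta X\|_F}{\kappa_X\delta}\Bigr)^2\ge\frac{\omega(\mu)^2}2-\frac2{\eta^2},
\]
and the right side is asymptotic to $\log(1/\mu)$ as $\mu\to0$.
\end{example}

\begin{example}[Diagonal scaling can miss the condition number]\label{ex3}
We adapt a classical construction of a conditional basis in Hilbert space; see \cite[Section 2.b]{LT}. Let $l=2s$. Let $Z\in\R^{l\times l}$ have the entries $z_{2i-1,2j}=1/(j-i+1)$ for $1\le i\le j\le s$, and zeros elsewhere. Only odd rows and even columns of $Z$ are nonzero, so $Z^2=0$. Put
\[
R=\diag(\epsilon,\epsilon^2,\dots,\epsilon^l)(I+Z),\qquad \epsilon=\frac1{4\kappa_2(I+Z)} .
\]
For every partition, $R_{11}^{-1}R_{12}=(I-Z_{11})Z_{12}=Z_{12}$. After deleting zero rows and columns and reversing the rows, $Z_{12}$ is a submatrix of the infinite Hilbert matrix, whose norm is $\pi$. Thus $\beta_X\le\sqrt{1+\pi^2}$. Moreover, $a_k\le\epsilon^{-k}\|I-Z\|_2$ and $b_{k+1}\le\epsilon^{k+1}\|I+Z\|_2$, so $\nu_X\le1/4$. Theorem \ref{thm:cond} gives $\kappa_X<4$ for every $s$.

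Let $P$ be the orthogonal projector onto the odd coordinates. It commutes with diagonal matrices, and $R^{-1}PR=P+Z$. Hence, for every $D\in\mathbb D_n$,
\[
\kappa_2(D^{-1}X)\ge\|P+Z\|_2\ge\|Z\|_2\ge\frac1s\sum_{d=1}^s\frac{s-d+1}d\ge\log\frac n4-1 .
\]
So both \eqref{oldweak} and \eqref{weakX} exceed $\kappa_X\delta$ by an unbounded factor, for the best choice of $D$. In particular, Theorem \ref{thm:strong} does not follow from these scaling bounds.
\end{example}

\begin{example}[A perturbation outside the earlier ranges]\label{ex4}
Let $l=2s$, $\xi\ge1$ and $R=\diag(I_s,\xi I_s)$. Let both blocks of $\Delta A$ equal $E$, where
\[
E=\begin{bmatrix}0&0\\ \eta I_s&0\end{bmatrix},\qquad\text{so that}\qquad
\widetilde R=\frac1{\sqrt{1+\eta^2}}\begin{bmatrix}(1+\eta^2)I_s&\eta\xi I_s\\0&\xi I_s\end{bmatrix}.
\]
Here $\delta=\eta\sqrt{2s}$ and $\gamma_X=\xi$. For diagonal $R$, the $(j,i)$ entry of $\cG_R(Y)$ with $j<i$ is $y_{ji}+y_{ij}r_{ii}/r_{jj}$, so $\kappa_X=\sqrt{1+\xi^2}$. The upper right block of $\widetilde R$ gives $\|\Delta X\|_F\ge\xi\delta/\sqrt{1+\eta^2}$.

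Take $\eta=10^{-3}$ and $\xi\ge100$. Then \eqref{mainsmall} exceeds the true error by less than three percent, for every $s$. By \eqref{forced}, the hypothesis of \eqref{oldstrong} fails as soon as $\xi\sqrt{2s}\ge500$. The hypothesis of \eqref{oldweak} fails for $s\ge3\cdot10^4$.
\end{example}

\section{Conclusion}\label{sec5}

The exact condition number controls the change in $X$ under every centrosymmetric perturbation that preserves full column rank, up to the factor in \eqref{main}. That factor does not depend on the dimensions or on the conditioning of $A$, and its order is optimal for each $\eta\in(0,1)$. We also obtained the best coefficient in the diagonal-scaling bound and an estimate of $\kappa_X$ within a factor of three. The best constant in \eqref{main} lies between $1/11$ and $170$, and we have not determined it.

\begin{thebibliography}{99}
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
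\bibitem{Burnik} K. Burnik, A structure-preserving QR factorization for centrosymmetric real matrices, \emph{Linear Algebra Appl.} 484 (2015).
\bibitem{CL} X.-W. Chang and R.-C. Li, Multiplicative perturbation analysis for QR factorizations, \emph{Numer. Algebra Control Optim.} 1 (2011).
\bibitem{CPS} X.-W. Chang, C. C. Paige and G. W. Stewart, Perturbation analyses for the QR factorization, \emph{SIAM J. Matrix Anal. Appl.} 18 (1997).
\bibitem{CS} X.-W. Chang and D. Stehl\'e, Rigorous perturbation bounds of some matrix factorizations, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010).
\bibitem{Farooq} A. Farooq, Multiplicative perturbation analysis and structured condition numbers for the QX decomposition of centrosymmetric matrices, arXiv:2612.46554.
\bibitem{FKRR} A. Farooq, R. Khan, U. Rani and M. T. Rahim, Rigorous perturbation bounds for the QX decomposition for centrosymmetric matrices, arXiv:2502.04698.
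\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, 1970.
\bibitem{LW} H. Li and Y. Wei, Improved rigorous perturbation bounds for the LU and QR factorizations, \emph{Numer. Linear Algebra Appl.} 22 (2015); preprint version arXiv:1405.0179.
\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces I}, Springer, 1977.
\bibitem{Lv} P. Lv and B. Zheng, Perturbation analysis for the QX factorization for centrosymmetric matrices, \emph{Linear Multilinear Algebra} 70 (2022).
\bibitem{Muck} B. Muckenhoupt, Hardy's inequality with weights, \emph{Studia Math.} 44 (1972).
\bibitem{Steele} A. Steele, J. Yalim and B. Welfert, QX factorization of centrosymmetric matrices, \emph{Appl. Numer. Math.} 134 (2018).
\bibitem{Stewart} G. W. Stewart, Perturbation bounds for the QR factorization of a matrix, \emph{SIAM J. Numer. Anal.} 14 (1977).
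\bibitem{Sun91} J.-G. Sun, Perturbation bounds for the Cholesky and QR factorizations, \emph{BIT} 31 (1991).
\bibitem{Sun95} J.-G. Sun, On perturbation bounds for the QR factorization, \emph{Linear Algebra Appl.} 215 (1995).
\bibitem{Szyld} D. B. Szyld, The many proofs of an identity on the norm of oblique projections, \emph{Numer. Algorithms} 42 (2006).
\bibitem{Talagrand} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).
\end{thebibliography}
\end{document}
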